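# TWO EXCLUDED MINORS FOR RATIONAL POSITIVE SEMIDEFINITE AND EUCLIDEAN DISTANCE MATRIX COMPLETION WITH INTERVAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial matrix with rational entries may have a positive semidefinite completion and yet no rational one, and the same is true for Euclidean distance matrices. We determine the graphs on which this cannot happen when the entries on the edges are confined to rational intervals or, equivalently, when an arbitrary subset of them is prescribed exactly. For both problems, these are the graphs having neither $K_{3,3}$ minus an edge nor the triangular prism as a minor. On these graphs the rational completions are dense among the real ones. The first minor carries instances forcing a quadratic irrationality, and the second carries instances forcing a cubic one. This gives a negative answer to a question of Laurent. Her positive result for graphs of minimum fill-in 1 fails for minimum fill-in 2, but it holds for all series parallel graphs.

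**Key words.** positive semidefinite matrix, Euclidean distance matrix, matrix completion, rational solution, graph minor, minimum fill-in

**AMS subject classifications.** 05C50, 05C83, 15A83, 90C22

## 1. Introduction.

**1.1. Rational completions.** Let $G=(V,E)$ be a simple graph. A *partial matrix* on $G$ is a vector $a\in\mathbf R^{V\cup E}$. It prescribes the diagonal of a symmetric matrix together with the entries indexed by $E$. In problem **(P)**, a *completion* of $a$ is a positive semidefinite (psd) matrix having these entries. In problem **(D)**, the diagonal of $a$ is zero, and a completion is a *distance matrix* having these entries, that is, a matrix $(\|u_i-u_j\|^2)$ for some points $u_i$ of a Euclidean space of any dimension.

In her study of the bit complexity of these problems, Laurent [10, Section 1.3] asked whether a rational partial matrix with a psd completion must have a rational one. The answer is positive for chordal graphs ([5], and [1] for (D)) and for graphs of minimum fill-in 1, which become chordal after the addition of one edge [10, Lemma 4.2]. We are not aware of any later published progress on this question.

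We ask here which feature of a graph is responsible for irrationality. We allow the data to be given by bounds, as is customary in distance geometry. An *interval instance* on $G$ consists of a rational diagonal and of rational numbers $\ell_e\le h_e$ $(e\in E)$. Its *solutions* are the psd matrices (or distance matrices) $X$ with this diagonal that satisfy $\ell_e\le X_e\le h_e$ for all $e\in E$. Our question is:

*For which graphs does every feasible interval instance have a rational solution?*

**1.2. Rational points in semidefinite programming.** A feasible linear matrix inequality with rational coefficients need not have a rational solution; see example (1.6) in [10]. When the number of variables is fixed, the existence of one can be tested in polynomial time [8].

For structured families the matter is more delicate, and it has been studied mostly for sums of squares. Hillar [6] proved that a rational polynomial which is a sum of squares over a totally real number field is also one over $\mathbf Q$. Scheiderer [13] constructed rational polynomials which are sums of squares over $\mathbf R$ but not over $\mathbf Q$. From these works we take the idea of comparing a solution with its algebraic conjugates. In our situation the field need not be totally real, and the conjugates need not be feasible.

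Galois theory was combined with decompositions along 2-cuts by Owen and Power [12], who study generic frameworks in the plane. The prism plays a role there as well, but the dimension is fixed and the problem is not convex. Other properties of the completion problem have been related to excluded minors, in particular the existence of completions of low rank [3, 11] and the singularity degree [14].

**1.3. The main result.** Let $K_{3,3}^-$ denote $K_{3,3}$ with one edge deleted. It also arises from $K_4$ by subdividing two disjoint edges once each. The *prism* consists of two disjoint triangles joined by a perfect matching.

THEOREM 1.1. *Consider either problem (P) or problem (D). The following assertions are equivalent for a graph $G$.*

(i) *On every subgraph of $G$, every completable rational partial matrix has a rational completion.*

(ii) *Every feasible interval instance on $G$ has a rational solution.*

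(iii) *For every interval instance on $G$, the rational solutions are dense in the set of all solutions.*

(iv) *Neither $K_{3,3}^-$ nor the prism is a minor of $G$.*

Both excluded graphs have a $K_4$ minor, six nodes and at least eight edges. Hence Laurent's question has a positive answer for series parallel graphs (those with no $K_4$ minor), for graphs with at most five nodes, and for graphs with at most seven edges. We give a counterexample on $K_{3,3}^-$ itself, which has treewidth 3, six nodes, eight edges and minimum fill-in 2. Thus these three statements, as well as [10, Lemma 4.2], are sharp.

Section 2 collects the tools, and Section 3 presents the counterexamples. The positive part of Theorem 1.1 is proved in Section 4, as follows. In a smallest counterexample satisfying (iv), the entry on every 2-cut is forced and can be constructed by square roots. The field generated by these entries therefore has a second real embedding. We use this embedding to move some of the forced entries, which is absurd. Section 5 contains consequences and open questions.

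## 2. Preliminaries.

**2.1. Completions of maximum rank.** Let $Y$ be a symmetric matrix with zero diagonal and let $o$ be one of its indices. The *Gram form* of $Y$ at $o$ is the matrix with entries $\frac12(Y_{oi}+Y_{oj}-Y_{ij})$ for $i,j\ne o$. It is psd precisely when $Y$ is a distance matrix (cf. [10, Section 2.3]). By the *rank* of a distance matrix we always mean the rank of its Gram form, which is the affine dimension of the points realizing it.

Let $\mathcal S(a)$ denote the closed convex set of completions of $a$. It is compact when the graph is connected.

LEMMA 2.1. *The relative interior of $\mathcal S(a)$ consists of the completions of maximum rank. If $a$ has a rational completion of maximum rank, then the rational completions are dense in $\mathcal S(a)$.*

*Proof.* Passing to Gram forms if necessary, we view $\mathcal S(a)$ as the set of psd matrices in an affine space $L$. Let $X\in\mathcal S(a)$ have maximum rank. Since $\ker(X+X')=\ker X\cap\ker X'$ for psd matrices, $\mathcal S(a)$ lies in $L':=\{X'\in L\mid \ker X\subseteq\ker X'\}$. It also contains a neighborhood of $X$ in $L'$. So $L'$ is its affine hull and $X$ is a relative interior point. Conversely, a relative interior point is a convex combination of completions in which $X$ has positive weight, and so it has maximum rank. Finally, if $X$ is rational, then $L'$ is defined over $\mathbf Q$. □

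Call a graph *fully rational* if, for both (P) and (D), every completable rational partial matrix on it has a rational completion of maximum rank. The next construction is that of [10, Lemma 2.2].

LEMMA 2.2. *Let $X_1,X_2$ be two psd matrices (or two distance matrices), indexed by $V_1,V_2$ and agreeing on $V_0:=V_1\cap V_2$. They have a common extension of the same kind to $V_1\cup V_2$. Moreover, a clique sum of fully rational graphs is fully rational.*

*Proof.* In the psd case, represent $X_1$ and $X_2$ by vectors, using the same vectors for $V_0$. Place the two remaining orthogonal complements orthogonally to each other. If $B\subseteq V_0$ indexes a basis of the common vectors, the new block of the Gram matrix is
$$X_1[V_1\setminus V_0,B]\;X_1[B,B]^{-1}\;X_2[B,V_2\setminus V_0].$$
It is rational when $X_1,X_2$ are. The rank of this extension is $r_1+r_2-r_0$, where $r_k$ is the rank on $V_k$, and no common extension has larger rank.

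For distance matrices with $V_0\neq\emptyset$, take Gram forms at a node of $V_0$. If $V_0=\emptyset$, pick $o_k\in V_k$ and set $X_{ij}:=(X_1)_{io_1}+(X_2)_{jo_2}+1$ for $i\in V_1$, $j\in V_2$. This gives the largest possible rank $r_1+r_2+1$.

In a clique sum, $r_0$ is determined by the data. Hence gluing rational completions of maximum rank gives a rational completion of maximum rank. □

Suppose that a node $o$ is adjacent to all other nodes. We can *eliminate* $o$ as follows. For (D), take the Gram form at $o$. For (P), take the Schur complement of $a_o$ if $a_o>0$; if $a_o=0$, the row of $o$ in a completable matrix is zero and we delete it. In each case we obtain an equivalent instance of (P) on $G-o$. If the entries of $a$ in row $o$ are rational, then every off-diagonal entry on $V\setminus\{o\}$ undergoes an invertible affine substitution with rational coefficients. In view of Lemma 2.1, this gives:

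LEMMA 2.3. *Adding a universal node to a fully rational graph yields a fully rational graph.* □

**2.2. Circuits.** We need the following criterion of Barrett, Johnson and Tarazaga [2], in its semidefinite form (cf. [9] and relation (5.2) in [10]).

THEOREM 2.4. *Let $C$ be a circuit of length at least 3 and let $\theta_e\in[0,\pi]$ for $e\in E(C)$. The partial matrix with unit diagonal and entries $\cos\theta_e$ has a psd completion if and only if*
$$\sum_{e\in F}\theta_e-\sum_{e\in E(C)\setminus F}\theta_e\le(|F|-1)\pi\quad\text{for all }F\subseteq E(C)\text{ with }|F|\text{ odd}.\tag{2.1}$$

**2.3. The two excluded minors.** Let $\mathcal C$ be the class of graphs satisfying Theorem 1.1 (iv). A *wheel* consists of a circuit, its *rim*, and a *hub* joined by *spokes* to all nodes of the rim. We count $K_4$ as a wheel.

THEOREM 2.5 (Dirac [4]). *A 3-connected graph with no prism minor is a wheel, $K_5$, $K_5$ minus an edge, or a graph obtained from some $K_{3,p}$ $(p\ge3)$ by adding zero or more edges inside the class of size three.*

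Let $T$ be a graph and let $J\subseteq E(T)$. We call the pair $(T,J)$ *basic* in the following cases:

(a) $T$ is a triangle;

(b) $T$ is a wheel and $J$ lies in its rim;

(c) $T=K_4$ and the edges of $J$ have a common node.

LEMMA 2.6. *Let $T$ be 3-connected and let $\emptyset\ne J\subseteq E(T)$. If the graph obtained by subdividing each edge of $J$ once belongs to $\mathcal C$, then $(T,J)$ is basic.*

*Proof.* As $T\in\mathcal C$, Theorem 2.5 shows that $T$ is a wheel, $K_5$, or $K_5$ minus an edge. If $T=K_4$, then $J$ contains no two disjoint edges, so it is a star or a triangle.

Consider the wheel with hub $o$ and rim $1,2,3,4$, and subdivide the spoke $o1$ by a node $w$. The classes $\{1,3,o\}$ and $\{2,4,w\}$ exhibit a $K_{3,3}^-$ subgraph. By contracting rim edges, we see that no edge of $J$ is a spoke of a wheel in $T$ whose rim has length at least 4. This gives (b) for the larger wheels. It also excludes the two remaining graphs, in which every edge is such a spoke. □

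## 3. Instances with No Rational Completion.

**3.1. The graph $K_{3,3}^-$.** We take its edges to be $13,14,23,24,15,25,36,46$. Adding $12$ and $34$ produces a chordal graph. By Lemma 2.2, given values of $X_{12}$ and $X_{34}$ occur in a completion if and only if they are feasible on each of the sets $\{1,2,5\}$, $\{3,4,6\}$ and $\{1,2,3,4\}$.

PROPOSITION 3.1. *For each of (P) and (D), there is a completable integral partial matrix on $K_{3,3}^-$ such that $X_{12}$ is the same quadratic irrational number in all completions.*

*Proof.* For (P), consider
$$\begin{pmatrix}3&?&5&2&5&?\\ ?&3&2&-5&6&?\\ 5&2&15&?&?&5\\ 2&-5&?&15&?&6\\ 5&6&?&?&15&?\\ ?&?&5&6&?&3\end{pmatrix}.$$
Put $x:=X_{12}$, $y:=X_{34}/5$ and $x_0:=2-2/\sqrt5$. The conditions on $\{1,2,5\}$ and $\{3,4,6\}$ read $(x-2)^2\le4/5$ and $(y-2)^2\le4/5$. Hence $x,y\ge x_0$.

After dividing rows and columns 3 and 4 by $\sqrt5$, the remaining condition becomes
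$$\begin{pmatrix}A(x)&B\\B&A(y)\end{pmatrix}\succeq0,\quad\text{where}\quad A(x):=\begin{pmatrix}3&x\\x&3\end{pmatrix},\quad B:=\frac1{\sqrt5}\begin{pmatrix}5&2\\2&-5\end{pmatrix}.$$
Testing on vectors $(v,v)$ gives $A(\frac{x+y}2)+B\succeq0$. The diagonal entries of this matrix have product 4, so $\frac{x+y}2\le x_0$. Thus $x=y=x_0$. These values are feasible, since $A(x_0)+B$ and $A(x_0)-B$ are both psd.

For (D), prescribe
$$a_{13}=633,\quad a_{14}=57,\quad a_{23}=237,\quad a_{24}=453,$$
$$a_{15}=1573,\quad a_{25}=121,\quad a_{36}=147,\quad a_{46}=39,$$
and put $x:=X_{12}$, $y:=X_{34}$. The least value of $x$ allowed by $\{1,2,5\}$ and the largest value of $y$ allowed by $\{3,4,6\}$ are
$$x_0=(\sqrt{1573}-11)^2=1694-242\sqrt{13},\qquad y_0=(\sqrt{147}+\sqrt{39})^2=186+42\sqrt{13}.$$
The Gram form on $\{1,2,3,4\}$ has determinant $f(x,y)/4$, where
$$f(x,y):=(xy-396^2)(1380-x-y)-180^2x.$$
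At $(x_0,y_0)$ the two factors in parentheses equal $26136(1+\sqrt{13})$ and $100(2\sqrt{13}-5)$. It follows that $f=0$ and $\partial f/\partial x<0<\partial f/\partial y$ at this point; the derivatives are about $-78000$ and $61000$.

The triangle $123$ is nondegenerate for $x=x_0$. Hence, near $(x_0,y_0)$, the convex set of pairs feasible on $\{1,2,3,4\}$ is given by $f\ge0$. This set therefore contains $(x_0,y_0)$ and lies in the tangent half-plane at that point. The half-plane contains no other point with $x\ge x_0$ and $y\le y_0$. □

**3.2. The prism.** Here we use the following criterion for uniqueness.

LEMMA 3.2. *For $z\in\mathbf R^4$, let $\Gamma(z)$ be the Gram matrix of two vectors which depend linearly on $z$ and vanish simultaneously only for $z=0$. Let $R(z)$ be a symmetric $2\times2$ matrix such that $R+\Gamma$ is affine in $z$, and let $g$ be an affine function. Let $z(t)$ be a smooth curve with $R(z(t))=0$ for all $t$.*

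*Assume that $g(z(t))$ has a double zero at $\theta$, that $z'(\theta)\ne0$, and that the gradients of $R_{11},R_{12},R_{22}$ at $z(\theta)$ are linearly independent. Then there is a unique symmetric matrix $W$ such that, at $z(\theta)$,*
$$\nabla g=W_{11}\nabla R_{11}+2W_{12}\nabla R_{12}+W_{22}\nabla R_{22}.$$
*If $W$ is positive definite, then $z(\theta)$ is the only point with $R(z)\succeq0$ and $g(z)=0$.*

*Proof.* The three gradients form a basis of the hyperplane orthogonal to $z'(\theta)$, and this hyperplane contains $\nabla g$. This gives $W$. Expanding at $z(\theta)$, we find
$$\operatorname{tr}(WR(z))=g(z)-\operatorname{tr}\big(W\,\Gamma(z-z(\theta))\big).$$
If $W\succ0$, $R(z)\succeq0$ and $g(z)=0$, this forces $\Gamma(z-z(\theta))=0$. □

PROPOSITION 3.3. *For each of (P) and (D), there is a rational partial matrix on the prism having a unique completion, one of whose entries has degree 3 over $\mathbf Q$.*

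*Proof.* Denote the vectors on the two triangles by $u_1,u_2,u_3$ and $v_1,v_2,v_3$, the matching edges being $u_iv_i$. In both cases we write $z=(p_1,p_2,q_1,q_2)$.

*Problem (P).* Prescribe the Gram matrices of the $u_i$ and of the $v_i$ to be
$$\begin{pmatrix}1&3&2\\3&10&7\\2&7&5\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&1&30\\1&1&37\\30&37&1450\end{pmatrix},$$
and prescribe $\langle u_i,v_i\rangle=1,\,3,\,85$ for $i=1,2,3$. The first matrix forces $u_3=u_2-u_1$. Identify the span of the $v_i$ with $\mathbf R^3$, equipped with the inner product $x_1y_1+x_2y_2+2x_3y_3$, by setting
$$v_1=(1,1,0),\quad v_2=(1,0,0),\quad v_3=(37,-7,-4).$$
The projections of $u_1$ and $u_2$ on this space have the form $(1-p_1,p_1,p_2)$ and $(3,q_1,q_2)$. Their orthogonal components have the Gram matrix $R$ given by
$$R_{11}=2p_1-2p_1^2-2p_2^2,\quad R_{12}=3p_1-p_1q_1-2p_2q_2,\quad R_{22}=1-q_1^2-2q_2^2.$$
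Moreover $\langle u_3,v_3\rangle=85-g(z)$, where
$$g:=11-44p_1-8p_2+7q_1+8q_2.$$
Thus the completions correspond to the points with $R\succeq0$ and $g=0$. Along the curve
$$(p_1,p_2)=\frac{(t^2,\ t^3+t)}{t^4+3t^2+1},\qquad(q_1,q_2)=\frac{(2-t^2,\ 2t)}{t^2+2},$$
substitution gives
$$R=0,\qquad g=\frac{4\,(t^3+t^2+3)^2}{(t^4+3t^2+1)(t^2+2)}.$$
Let $\theta$ be the real root of $t^3+t^2+3$.

*Problem (D).* Prescribe the distances among the $v_i$ to be those of the planar points $v_1=(0,0)$, $v_2=(1,0)$, $v_3=\frac1{176}(140,-105)$. Prescribe also
$$\|u_1-u_2\|=15,\quad\|u_2-u_3\|=\tfrac52,\quad\|u_1-u_3\|=\tfrac{35}2,\quad\|u_1-v_1\|=10,\quad\|u_2-v_2\|=6.$$
Then $u_3=(7u_2-u_1)/6$. Let $p,q$ be the projections of the unit vectors $(u_1-v_1)/10$ and $(v_2-u_2)/6$ on the plane of the $v_i$. Their orthogonal components have the Gram matrix $R$ given by
$$R_{11}=1-\|p\|^2,\quad R_{12}=\frac{22+5p_1+3q_1}{30}-p^Tq,\quad R_{22}=1-\|q\|^2.$$
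For a certain rational constant $c$ we have
$$\|u_3-v_3\|^2=\tfrac76\|u_2-v_3\|^2-\tfrac16\|u_1-v_3\|^2+\tfrac{175}4=c-\tfrac7{264}\,g(z),$$
where
$$g:=442-100p_1+75p_2+108q_1+315q_2.$$
We prescribe $\|u_3-v_3\|^2=c$. Again the completions correspond to the points with $R\succeq0$ and $g=0$.

Identify the plane with $\mathbf C$, put $\omega_k:=(1+k\mathrm it)/(1-k\mathrm it)$, and consider the curve $p=\omega_1\omega_2$, $q=\omega_2\omega_3$. The identity
$$10\,\omega_1\omega_2+6\,\omega_2\omega_3-1=15\,\omega_1\omega_3$$
shows that $R=0$ along it, and substitution gives
$$g=\frac{450\,(6t^3-5t^2+4t+1)^2}{(1+t^2)(1+4t^2)(1+9t^2)}.$$
Let $\theta$ be the real root of $6t^3-5t^2+4t+1$.

*Conclusion.* In both cases $z'(\theta)\neq0$. The remaining hypotheses of Lemma 3.2 are open conditions, and they can be read from the following rounded values.

| | Problem (P) | Problem (D) |
|---|---|---|
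| $\theta$ | $-1.8637$ | $-0.1928$ |
| $z(\theta)$ | $(0.148,\,-0.355,\,-0.269,\,-0.681)$ | $(0.438,\,-0.899,\,-0.212,\,-0.977)$ |
| $\nabla R_{11}$ | $(1.408,\,1.420,\,0,\,0)$ | $(-0.877,\,1.798,\,0,\,0)$ |
| $\nabla R_{12}$ | $(3.269,\,1.362,\,-0.148,\,0.710)$ | $(0.379,\,0.977,\,-0.338,\,0.899)$ |
| $\nabla R_{22}$ | $(0,\,0,\,0.538,\,2.724)$ | $(0,\,0,\,0.425,\,1.954)$ |
| $(W_{11},W_{12},W_{22})$ | $(12.4,\,-9.4,\,7.8)$ | $(82,\,-37,\,195)$ |

In case (P), where the margin is smaller, the exact values are
$$W_{11}=\frac{66+8\theta-4\theta^2}3,\qquad W_{12}=-\frac{21-2\theta+\theta^2}3,\qquad W_{22}=\frac{5-2\theta+2\theta^2}2.$$
In both cases the gradients are independent and $W\succ0$. So there is exactly one completion.

Neither cubic has a rational root, so $\theta$ and $\theta^2$ have degree 3. The completions contain, respectively, the entries
$$\langle u_2,v_1\rangle=3+\frac{2-\theta^2}{2+\theta^2},\qquad\|u_1-v_2\|^2=81+\frac{360\,\theta^2}{(1+\theta^2)(1+4\theta^2)}.$$
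These lie in $\mathbf Q(\theta)$. They are irrational, since otherwise $\theta^2$ would have degree at most 2. □

## 4. The Completion Problem for Graphs with No $K_{3,3}^-$ or Prism Minor.

**4.1. Conjugating the data on a basic pair.** A number is *constructible* over a field if it lies in a finite tower of quadratic extensions of that field.

A real conjugate of a completable partial matrix need not be completable. For a basic pair, however, one can always move some way towards it, entry by entry.

PROPOSITION 4.1. *Consider (P) or (D). Let $(T,J)$ be basic, and let $\xi$ be a completable partial matrix on $T$ whose entries outside $J$, including the diagonal, are rational.*

(i) *Let $e\in J$, and suppose that $\xi_e$ is an endpoint of the interval of values on $e$ that keep $\xi$ completable, all other entries being fixed. Then $\xi_e$ is constructible over the field generated by the other entries.*

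(ii) *Let $K\subseteq\mathbf R$ be a number field containing the entries of $\xi$, and let $\sigma:K\to\mathbf R$ be an embedding with $\sigma(\xi)\ne\xi$. Then there is a completable $\xi'\ne\xi$, each entry of which lies in the closed interval between the corresponding entries of $\xi$ and $\sigma(\xi)$.*

*Proof.* In case (b) we eliminate the hub, which affects neither assertion. Three situations remain.

*Situation 1: problem (P) on a circuit with rational diagonal.* Let $b_i\ge0$ be the diagonal entries, and put $\beta_e:=\sqrt{b_ib_j}$ for $e=ij$. If some $b_i$ vanishes, the only conditions for completability are $|\xi_e|\le\beta_e$. Otherwise one has in addition the inequalities (2.1) for $\theta_e:=\arccos(\xi_e/\beta_e)$.

Call $\xi$ *tight* if all $b_i$ are positive and equality holds in one of the inequalities (2.1). In that case, for a suitable choice of signs, the numbers $z_e:=\exp(\pm\mathrm i\theta_e)$ satisfy
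$$\prod_ez_e=1,\qquad z_e+z_e^{-1}=2\xi_e/\beta_e.\tag{4.1}$$
Under the hypothesis of (i), either $|\xi_e|=\beta_e$ or $\xi$ is tight. Assertion (i) is clear in the first case and follows from (4.1) in the second.

For (ii), let $\hat\xi_e$ be the point of $[-\beta_e,\beta_e]$ nearest to $\sigma(\xi_e)$, and let $\hat\xi$ have the same diagonal as $\xi$. Then $\hat\xi_e$ lies between $\xi_e$ and $\sigma(\xi_e)$. If we had $\hat\xi_e=\xi_e\ne\sigma(\xi_e)$, then $|\xi_e|=\beta_e<|\sigma(\xi_e)|$, which is impossible because $\beta_e^2$ is rational. Hence $\hat\xi\ne\xi$. If $\xi$ is not tight, we can take $\xi':=\xi+\epsilon(\hat\xi-\xi)$ for small $\epsilon>0$.

Suppose that $\xi$ is tight. Extend $\sigma$ to an embedding into $\mathbf C$ of the field generated by $K$, the $z_e$ and the $\sqrt{b_i}$. Write $\sigma(\sqrt{b_i})=s_i\sqrt{b_i}$ with $s_i=\pm1$, and put $\zeta_e:=s_is_j\,\sigma(z_e)$ for $e=ij$. Every node lies on two edges, so (4.1) gives
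$$\prod_e\zeta_e=1,\qquad\zeta_e+\zeta_e^{-1}=2\sigma(\xi_e)/\beta_e\in\mathbf R.$$
Thus either $\zeta_e$ has modulus 1, or it is real, with the sign of $\sigma(\xi_e)$, and $|\sigma(\xi_e)|>\beta_e$. In both cases $\zeta_e/|\zeta_e|$ has real part $\hat\xi_e/\beta_e$.

The numbers $\zeta_e/|\zeta_e|$ still have product 1. Their partial products along the circuit, scaled by the $\sqrt{b_i}$, are planar vectors whose Gram matrix completes $\hat\xi$. We take $\xi':=\hat\xi$.

*Situation 2: problem (D) on a triangle.* The conditions are $\xi_e\ge0$ and the triangle inequalities for the $\sqrt{\xi_e}$. If one of the latter is an equality, then
$$l_1+l_2+l_3=0,\qquad l_e^2=\xi_e\tag{4.2}$$
for suitable real numbers $l_e$. This is so under the hypothesis of (i), and (i) follows.

For (ii), put $\hat\xi_e:=\max(\sigma(\xi_e),0)$. As before, $\hat\xi\neq\xi$ and $\hat\xi_e$ lies between $\xi_e$ and $\sigma(\xi_e)$. If all triangle inequalities are strict, we take a small step towards $\hat\xi$. Otherwise, apply an extension of $\sigma$ to (4.2). Each $\sigma(l_e)$ is real or purely imaginary, and its real part is $\pm\hat\xi_e^{1/2}$. These real parts sum to zero, so $\hat\xi$ is realized by three collinear points.

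*Situation 3: $T=K_4$ and all edges of $J$ contain the node $v$.* For (D), pass to the Gram form at a node other than $v$. For both problems, the condition then takes the form
$$\begin{pmatrix}A&x\\x^T&c\end{pmatrix}\succeq0,$$
where $A\succeq0$ is rational and $x,c$ are rational affine functions of the entries on $J$. With $A^+$ denoting the Moore–Penrose inverse of $A$, which is rational, this is equivalent to
$$x\in\operatorname{range}A,\qquad x^TA^+x\le c.$$
These conditions have degree at most 2, which gives (i).

The first condition consists of rational linear equations, so it holds on the whole line through $\xi$ and $\sigma(\xi)$. If the second is strict at $\xi$, we take a small step towards $\sigma(\xi)$. If it is an equality at $\xi$, then it is an equality at $\sigma(\xi)$, and we take $\xi':=\sigma(\xi)$. □

**4.2. Existence of rational completions of maximum rank.**

THEOREM 4.2. *Every graph in $\mathcal C$ is fully rational.*

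*Proof.* Let $G\in\mathcal C$ be a counterexample with the fewest nodes. Fix one of the two problems and a completable rational partial matrix $a$ on $G$ having no rational completion of maximum rank.

Clearly $G$ is not complete, and by Lemma 2.2 no clique (possibly empty) separates it. In particular, $G$ is 2-connected. If $G$ were 3-connected, it would be a wheel by Theorem 2.5. Its rim would be fully rational by minimality, contradicting Lemma 2.3. So $G$ has a 2-cut, and the two nodes of any 2-cut are nonadjacent.

**Step 1. The entry on a 2-cut is forced.** Let $\{s,t\}$ be a 2-cut. For a component $C$ of $G-\{s,t\}$, let $G_C$ be the subgraph induced by $C\cup\{s,t\}$. Let $I_C$ be the compact interval of values taken by $X_{st}$ on the completions of the restriction of $a$ to $G_C$. By Lemma 2.2, the values of $X_{st}$ on $\mathcal S(a)$ form the interval $I:=\bigcap_CI_C$.

Suppose that the relative interior of $I$ contains a rational number $r$. A linear map sends the relative interior of a convex set onto that of its image. So, by Lemma 2.1, some completion of maximum rank has $X_{st}=r$. Add the edge $st$ with value $r$. The graph $G+st$ is the clique sum of the graphs $G_C+st$, which are minors of $G$ with fewer nodes. Hence it is fully rational, and we obtain a rational completion of $a$ of maximum rank. This is a contradiction. Therefore $I$ consists of a single irrational number, which we denote by $\xi_{st}$.

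By minimality, each $I_C$ contains a rational number, and so it has positive length. Thus $\xi_{st}$ is the right endpoint of some $I_C$ and the left endpoint of some other $I_{C'}$. The restriction of $a$ to $G_C\cup G_{C'}$ then has no rational completion, so $G=G_C\cup G_{C'}$. We have shown:

(4.3) *Every 2-cut $\{s,t\}$ leaves exactly two components. Their intervals have positive length and lie on opposite sides of their common endpoint $\xi_{st}$.*

**Step 2. Decomposition into basic pairs.** Split $G$ along a 2-cut $\{s,t\}$ into two *pieces*, each receiving a *virtual edge* $st$. Continue to split the pieces as long as possible.

At every stage, $G$ is recovered from a piece $T$ by replacing each virtual edge $e=st$ by its *branch*. This is the graph $G_C$ for the component $C$ of $G-\{s,t\}$ that avoids $T$. Consequently the pieces are 2-connected, and a 2-cut of a piece is a 2-cut of $G$. Such a 2-cut is never a virtual edge of the piece, since the branch would supply a third component, contrary to (4.3).

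We end with pieces that are triangles or 3-connected graphs. Each virtual edge belongs to exactly two pieces, and in this way the pieces form a tree $\mathcal T$. For a piece $T$, let $J(T)\ne\emptyset$ be its set of virtual edges. Subdividing these edges once yields a minor of $G$. Hence $(T,J(T))$ is basic, by Lemma 2.6 if $T$ is not a triangle.

For $e\in J(T)$, let $I_{T,e}$ be the interval of the branch at $e$. Gluing the branches one at a time by Lemma 2.2, we obtain:

(4.4) *Let $\eta$ be a completable partial matrix on $T$ which agrees with $a$ outside $J(T)$ and satisfies $\eta_e\in I_{T,e}$ for all $e\in J(T)$. Then $\eta$ extends to a completion of $a$.*

Let $\xi^T$ be the partial matrix on $T$ which equals $\xi_e$ on each $e\in J(T)$ and agrees with $a$ elsewhere. By Step 1, it is the restriction of every completion of $a$. Hence it is the only $\eta$ satisfying the hypotheses of (4.4).

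**Step 3. The numbers $\xi_e$ are constructible over $\mathbf Q$.** Root the tree $\mathcal T$ and argue by induction from the leaves. Let $e$ join a piece $T$ to its parent $T'$, and assume that the other entries of $\xi^T$ are constructible.

Suppose that $\xi^T$ remains completable when its entry on $e$ is changed to $r$. Gluing on the branches at the other virtual edges of $T$ shows that $r\in I_{T',e}$. Since $\xi_e$ is an endpoint of $I_{T',e}$, it is an endpoint of the interval of all such $r$. Proposition 4.1 (i) now shows that $\xi_e$ is constructible.

**Step 4. A second real embedding.** Let $K\subseteq\mathbf R$ be the field generated by the $\xi_e$ over all virtual edges. By Steps 1 and 3, its degree is a power of 2 and exceeds 1. The nonreal embeddings of $K$ come in conjugate pairs, so the number of real embeddings is even. Hence there is an embedding $\sigma:K\to\mathbf R$ other than the inclusion.

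Let $e$ be a virtual edge with $\sigma(\xi_e)\neq\xi_e$. By (4.3), for exactly one of the two pieces $T$ containing $e$, the interval $I_{T,e}$ lies on the same side of $\xi_e$ as $\sigma(\xi_e)$. Direct the edge $e$ of $\mathcal T$ towards this piece. At least one edge gets directed. As $\mathcal T$ is a tree, following the directions leads to a piece $T$ with an entering edge and no leaving edge.

Apply Proposition 4.1 (ii) to $\xi^T$, and let $\xi'\ne\xi^T$ be the resulting partial matrix. It agrees with $a$ outside $J(T)$. Whenever $\xi'_e\ne\xi_e$, the edge $e$ enters $T$, so $\xi'_e$ lies on the same side of $\xi_e$ as $I_{T,e}$. These intervals have positive length, and the completable partial matrices form a convex set. Therefore, for small $\epsilon>0$, the partial matrix
$$\eta:=\xi^T+\epsilon(\xi'-\xi^T)$$
satisfies the hypotheses of (4.4). As $\eta\ne\xi^T$, this contradicts the conclusion of Step 2. □

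**4.3. Proof of Theorem 1.1.**

(iv) ⟹ (iii). Consider a feasible interval instance, and let $X$ lie in the relative interior of its solution set. Let $E'$ be the set of edges on which $X$ attains one of the bounds. All solutions agree with $X$ on $E'$. They are thus completions of one rational partial matrix $a'$ on $(V,E')\in\mathcal C$. Conversely, every completion of $a'$ close enough to $X$ is a solution. By Theorem 4.2 and Lemma 2.1, $X$ is a limit of rational solutions. This suffices, since the relative interior is dense.

(iii) ⟹ (ii). This is obvious.

(ii) ⟹ (i). Take a real completion of a rational partial matrix on a subgraph. Extend it to a matrix $X$ indexed by $V$, assigning the zero vector to the missing nodes. On the edges of the subgraph, let $\ell_e=h_e$ be the prescribed value. On the other edges, choose any rational bounds around $X_e$. A rational solution of this interval instance restricts to a rational completion.

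(i) ⟹ (iv). Suppose that $H$, equal to $K_{3,3}^-$ or to the prism, is a minor of $G$. Then $G$ has a subgraph consisting of disjoint trees $B_i$ $(i\in V(H))$ and of one edge between $B_i$ and $B_j$ for each $ij\in E(H)$. Let $a$ be the instance on $H$ from Section 3, and give the edge between $B_i$ and $B_j$ the value $a_{ij}$. Give all nodes and edges of $B_i$ the diagonal value $a_i$, which is zero for (D). This forces the vectors within each tree to coincide. The resulting rational partial matrix is therefore completable, but it has no rational completion. □

## 5. Further Results and Open Questions.

**5.1. Exactly specified data.** When all entries on the edges are prescribed exactly, the existence of rational completions does not pass to subgraphs, as the complete graph $K_6$ shows. Combining Theorem 4.2 with Lemmas 2.1–2.3 gives a larger class for this setting.

COROLLARY 5.1. *Let $G$ be obtained from graphs with no $K_{3,3}^-$ or prism minor by repeatedly taking clique sums and adding universal nodes. Then, for both (P) and (D) and for every rational partial matrix on $G$, the rational completions are dense in the set of all completions.* □

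This class contains the wheels. It also contains all clique sums of chordal and series parallel graphs, which are the cycle completable graphs [7]. The existence of a rational psd completion on these graphs extends to instances with unspecified diagonal entries, since such entries can be increased to integers in any completion.

We have not characterized the graphs for which Laurent's question has a positive answer with exact data only. The argument for (i) ⟹ (iv) shows that they form a class closed under deleting nodes and contracting edges. Thus $K_{3,3}^-$ and the prism are forbidden induced minors for it. It would be interesting to know the complete list, and whether it is finite.

**5.2. Complexity.** In [10], the existence of a real completion and that of a rational completion are decided by two different polynomial algorithms for graphs of fixed minimum fill-in $m$. Proposition 3.1, applied after adding disjoint circuits of length 4, shows that the two answers can differ for every $m\ge2$.

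Proposition 3.3 shows that no procedure using only arithmetic operations and square roots can construct completions on the prism. In particular, the method of [10, Section 5.3], which adds and subtracts angles or lengths along paths, does not extend to all graphs of treewidth 3.

Our proof gives no polynomial bound on the bitlength of a rational completion. Such a bound would place (P) and (D) in NP for the graphs in $\mathcal C$. We do not know whether it holds, even for circuits.
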